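\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Self-Contained Proof of the Capacity Theorem for the Gaussian Channel with Two-sided Input-Noise Dependent State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anzabi-Nezhad, Hodtani and Molavi Kakhki determined the capacity of the channel $Y=X+S_1+S_2+Z$, in which the transmitter knows $S_1$ and the receiver knows $S_2$ non-causally. The states and the noise are jointly Gaussian and i.i.d.\ in time, the input has bounded power and a prescribed correlation with $S_1$, and $X\to S_1\to(S_2,Z)$ is a Markov chain. We give a short proof of their theorem that quotes no coding theorem. Each message is represented by a homogeneous Poisson set of points, and the encoder and the decoder each look for a nearest point. The capacity then appears as the logarithm of the ratio of two radii. The codes meet the power and correlation constraints exactly. No typical sets, quantization of alphabets, good lattices or optimization over an auxiliary variable are needed.
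\end{abstract}

\begin{IEEEkeywords}
Gaussian channel capacity, two-sided state information, dirty paper coding, Poisson process.
\end{IEEEkeywords}

\section{Introduction}
The study of channels with side information goes back to Shannon \cite{shannon}. Gel'fand and Pinsker \cite{GP} found the capacity of a discrete memoryless channel whose state is known non-causally at the transmitter, and Cover and Chiang \cite{CC} allowed a second, correlated state at the receiver. Costa \cite{costa} showed that on a Gaussian channel an additive Gaussian interference known at the transmitter costs no rate. Anzabi-Nezhad, Hodtani and Molavi Kakhki \cite{AHM}, extending their earlier work \cite{AHM0}, treated two-sided Gaussian states that are correlated with both the input and the noise. Their capacity theorem, which assumes the Markov chain $X\to(S_1,S_2)\to Z$, is the subject of this paper.

\subsection*{Our Motivations}
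\subsubsection*{First motivation}
The capacity in \cite{AHM} is reached through long determinant calculations, yet it depends on only two numbers. One is the input power $p$ left after the prescribed correlation with $S_1$ has been paid for. The other is the noise power $w$ that cannot be predicted from $(S_1,S_2)$. A simple proof should work with these two numbers from the start.

\subsubsection*{Second motivation}
The theorem contains Costa's theorem, and this is its real difficulty. Quoting Costa's theorem, or a continuous version of the Cover-Chiang theorem, only moves that difficulty elsewhere. We want a proof that stays short when the coding argument is included.

\subsection*{Our Work}
One linear regression turns the claimed capacity into $\frac12\log(1+p/w)$. To achieve it (Lemma 1), we give each message a random set of points in $\mathbb{R}^n$, with one point on average in a ball of radius $\sqrt{np}$. The encoder can then just reach a point of the right set, wherever the interference lies. The decoder locates this point to within about $\sqrt{nd}$, where $d=pw/(p+w)$. A wrong set has on average $(d/p)^{n/2}$ points that close, so about $(p/d)^{n/2}=(1+p/w)^{n/2}$ messages can be distinguished. The converse (Lemma 2) is the usual argument that reveals the states to the receiver.

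\subsection*{Paper Organization}
Section II reviews earlier proofs and the ideas we borrow. Section III defines the channel and derives the theorem from the two lemmas. Section IV gives two corollaries, and Section V concludes. The lemmas are proved in the Appendix.

\section{A Review of Previous Related Works}
\subsection{Cover-Chiang Theorem and the Original Proof}
For finite alphabets, the capacity with two-sided state information is \cite{CC}
\begin{equation}
\max_{p(u,x\mid s_1)}\left[I(U;Y,S_2)-I(U;S_1)\right].\label{eq:CC}
\end{equation}
The proof in \cite{AHM} takes as given the extension of (\ref{eq:CC}) to continuous alphabets and constrained inputs. It evaluates the bracket for a linear family of auxiliary variables using thirteen minors of a $4\times4$ covariance matrix, optimizes over the family, and matches the result with an upper bound computed from the same minors. We do not use (\ref{eq:CC}), but Corollary 1 confirms that it has the same value as the operational capacity.

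\subsection{Reduction to Costa's Channel}
Splitting the input into a multiple of the state and an uncorrelated remainder is a known device from state estimation, masking and amplification \cite{SCCK,MS,KSC}. We use it too. Together with a regression of the noise on the states, it turns the present channel into Costa's. This is the shortest route to the theorem that we can assemble from the literature. It still requires a proof of Costa's theorem, with codes whose input is exactly uncorrelated with the state.

\subsection{Proofs of Costa's ``Writing on Dirty Paper''}
The textbook proof uses the Gel'fand-Pinsker theorem, hence covering and packing lemmas, and then passes to continuous alphabets \cite{EK}. Direct proofs with spherical codebooks need estimates for caps or densities on spheres \cite{CL,scarlett}. Erez, Shamai and Zamir \cite{ESZ} use a dithered lattice and scale the output by the minimum mean-square error (MMSE) coefficient. Their proof needs the existence of good lattices, which is a theorem in its own right (see \cite{OE}).

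The shortest proof of Gel'fand-Pinsker achievability known to us is that of Li and Anantharam \cite{LA}. It also uses a Poisson process, and it holds for general alphabets. To reach the present theorem from there, one proves their Poisson matching lemma, derives the one-shot bound, evaluates the information densities of Costa's auxiliary variable, and then enforces the input constraints on a fixed code. In Appendix A a comparison of two balls replaces the first three steps, and a projection does the fourth.

Our scheme is closest to that of \cite{ESZ} and to the sphere-packing explanation of Costa precoding by Tse and Viswanath \cite[Sec.~10.3]{TV}. The idea of quantizing the scaled interference to a set indexed by the message, and decoding from the scaled output, comes from these works. Homogeneous Poisson codebooks were studied by Anantharam and Baccelli \cite{AB} for additive noise channels without state. Our contribution is to combine these ideas into a short complete proof that respects the correlation constraint. A Poisson codebook has no boundary and needs no dither, and the law of its quantization error is explicit.

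\section{Capacity Theorem for the Gaussian Channel with Two-sided Input-Noise Dependent Side Information}
Logarithms are natural, and bold letters denote vectors in $\mathbb{R}^n$.

\subsection{Definition of the Channel}
Fix $P\ge0$ and $\rho=\rho_{XS_1}\in[-1,1]$. The channel of the theorem in \cite{AHM}, stated for block codes, has the following properties.

\paragraph*{\textbf{G.1}}
The triples $(S_{1i},S_{2i},Z_i)$ are i.i.d.\ copies of a zero-mean Gaussian vector $(S_1,S_2,Z)$. Its covariance matrix is nonsingular, with variances $Q_1,Q_2,N$ and correlation coefficients $\rho_{S_1S_2},\rho_{S_1Z},\rho_{S_2Z}$.

\paragraph*{\textbf{G.2}}
The receiver observes $\vv S_2$ and $\vv Y=\vv X+\vv S_1+\vv S_2+\vv Z$.

\paragraph*{\textbf{G.3}}
For some $\sigma_X\in[0,\sqrt P]$, the input satisfies
\begin{equation}
E\|\vv X\|^2=n\sigma_X^2,\qquad E\langle\vv X,\vv S_1\rangle=n\rho\,\sigma_X\sqrt{Q_1}.\label{eq:constraint}
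\end{equation}

\paragraph*{\textbf{G.4}}
The input is a function of $\vv S_1$, of a message uniform on $\{1,\dots,M\}$, and possibly of private randomness. The message and this randomness are jointly independent of $(\vv S_1,\vv S_2,\vv Z)$.

\medskip
A rate $R$ is achievable if there are such codes with $M\ge e^{nR}$ whose average error probability tends to zero as $n\to\infty$. The capacity is the supremum of the achievable rates.

\textbf{Remark:} G.4 is the operational form of $X\to S_1\to(S_2,Z)$. This chain is equivalent to the two chains $S_2\to S_1\to X$ and $X\to(S_1,S_2)\to Z$ assumed in \cite{AHM}. The other two input correlations specified there, $\rho_{XS_2}=\rho\rho_{S_1S_2}$ and $\rho_{XZ}=\rho\rho_{S_1Z}$, hold automatically, because the residuals of $\vv S_2$ and $\vv Z$ after regression on $\vv S_1$ are independent of $\vv X$. Joint Gaussianity of all three variables is implicit in \cite{AHM}, where it is used to compute their joint entropy. Section IV-B shows that it cannot be dropped.

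\subsection{The Capacity of the Channel}
\subsubsection*{Theorem (\cite{AHM})}
The capacity of the channel G.1--G.4 is
\begin{equation}
C=\frac12\log\left(1+\frac PN\,\frac{(1-\rho^2)(1-\rho_{S_1S_2}^2)}{\Delta}\right),\label{eq:C}
\end{equation}
where $\Delta=1+2\rho_{S_1S_2}\rho_{S_1Z}\rho_{S_2Z}-\rho_{S_1S_2}^2-\rho_{S_1Z}^2-\rho_{S_2Z}^2$ is the determinant of the correlation matrix of $(S_1,S_2,Z)$.

\paragraph*{Proof of Theorem}
Regress the noise on the states:
\begin{equation}
Z=aS_1+bS_2+W,\label{eq:reg}
\end{equation}
where $W$ is uncorrelated with $(S_1,S_2)$, and hence independent of this pair. Put
\begin{equation}
p=P(1-\rho^2),\qquad w=EW^2.
\end{equation}
The linear map $(S_1,S_2,W)\mapsto(S_1,S_2,Z)$ has determinant one, so the two covariance determinants agree: $Q_1Q_2(1-\rho_{S_1S_2}^2)w=Q_1Q_2N\Delta$. Thus (\ref{eq:C}) reads
\begin{equation}
C=\tfrac12\log(1+p/w).\label{eq:C2}
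\end{equation}

\subsubsection*{Lemma 1. Lower Bound for the Capacity}
For the channel G.1--G.4, the rate $0$ and every rate $0<R<\frac12\log(1+p/w)$ are achievable by deterministic codes.

\paragraph*{Proof} See Appendix A.

\subsubsection*{Lemma 2. Upper Bound for the Capacity}
Assume G.1--G.3, and let $J$ be a random variable such that $\vv W$ is independent of $(J,\vv X,\vv S_1,\vv S_2)$. Then
\begin{equation}
I(J;\vv Y\mid\vv S_1,\vv S_2)\le\tfrac n2\log(1+p/w).\label{eq:upper}
\end{equation}
Consequently, under G.1--G.4 no rate above $\frac12\log(1+p/w)$ is achievable.

\paragraph*{Proof} See Appendix B.

\medskip
The two lemmas and (\ref{eq:C2}) prove the theorem. \qed

\medskip
\textbf{Remark 1:} The limiting cases discussed in \cite{AHM} are covered as well. The proofs of the lemmas give (\ref{eq:C2}) for singular covariance matrices whenever $w>0$. If $S_1$ is absent, take $\rho=0$ and omit all multiples of $\vv S_1$. If $w=0<p$, Appendix A applies with $\alpha=1$ and $d=0$, and every rate is achievable.

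\textbf{Remark 2:} The capacity is unchanged if the power and the correlation are prescribed for each symbol separately, and not only on average over the block. Appendix C shows this by using private randomness at the encoder.

\section{Interpretations of the Capacity Theorem}
\subsection{The Cover-Chiang Expression}
In \cite{AHM} the capacity is identified with (\ref{eq:CC}). The theorem holds in that reading too.

\textit{Corollary 1:} Take $n=1$ and assume G.1 and G.2. Consider all pairs $(U,X)$ that satisfy G.3, the chain $(U,X)\to S_1\to(S_2,Z)$ and $I(U;S_1)<\infty$. The maximum of $I(U;Y,S_2)-I(U;S_1)$ over these pairs is $C$.

\paragraph*{Proof}
The chain gives $I(U;S_2\mid S_1)=0$ and makes $W$ independent of $(U,X,S_1,S_2)$. By (\ref{eq:upper}),
\[
I(U;Y,S_2)-I(U;S_1)\le I(U;Y,S_2\mid S_1)=I(U;Y\mid S_1,S_2)\le C.
\]
If $p=0$, a constant $U$ gives equality. If $p>0$, we use Costa's auxiliary variable and the orthogonality argument of \cite{CL}. Take $c,\alpha,d,T,Y'$ as in (\ref{eq:par}) and (\ref{eq:T}) below, and let $V\sim\mathcal N(0,p)$ be independent of $(S_1,S_2,Z)$. Put $X=cS_1+V$ and $U=V+\alpha T$. Then $U-\alpha Y'=(1-\alpha)V-\alpha W$ has variance $d$ and is uncorrelated with $V+W$, $S_1$ and $S_2$. It is therefore independent of $(Y,S_2)$, and
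\[
I(U;Y,S_2)-I(U;S_1)=h(U\mid S_1)-h(U\mid Y,S_2)=\tfrac12\log(p/d)=C.
\]
\qed

\subsection{The Role of Gaussianity}
Appendix A uses the distribution of the states and the noise only through $E\|\vv S_1\|^2=nQ_1$, $E\|\vv W\|^2=nw$ and the law of large numbers for $\|\vv W\|^2/n$. It therefore proves the following.

\textit{Corollary 2:} Lemma 1 remains true for i.i.d.\ zero-mean triples $(S_{1i},S_{2i},Z_i)$ of any distribution with the covariance matrix in G.1.

The converse fails if $(S_1,S_2)$ and $Z$ are only separately Gaussian. Let $S_1,S_2$ be independent standard normal variables. Let $Z=S_2$ when $|S_2|\le t$ and $Z=-S_2$ otherwise, with $t$ chosen so that $E\{S_2Z\}=0$. Then $Z$ is standard normal and (\ref{eq:C}) is finite. But the receiver can subtract $S_2+Z$ exactly, so for $p>0$ the capacity is infinite by Remark 1.

\section{Conclusion}
For jointly Gaussian states and noise, and under the Markov condition, the capacity found in \cite{AHM} is the logarithm of the ratio between the encoder's reach $\sqrt{np}$ and the decoder's uncertainty $\sqrt{nd}$. A homogeneous Poisson codebook turns this picture into a proof. Costa's theorem is proved along the way, as the case where $\rho=0$, $S_2$ is absent and $Z$ is independent of $S_1$.

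\section{Appendix}
\subsection*{Appendix A.}
\paragraph*{The proof of Lemma 1}
We use the basic properties of a homogeneous Poisson process in $\mathbb R^n$ \cite{kingman}. The number of its points in a ball is a Poisson variable with mean proportional to the volume. Its law is invariant under translations and rotations. Almost surely it has a unique point nearest to a given location.

Rate $0$ is achieved with one message and $\vv X=\rho\sqrt{P/Q_1}\,\vv S_1$. So let $p>0$ and $n\ge2$, and define
\begin{equation}
c=\rho\sqrt{P/Q_1},\qquad\alpha=\frac p{p+w},\qquad d=(1-\alpha)^2p+\alpha^2w=\frac{pw}{p+w},\label{eq:par}
\end{equation}
\begin{equation}
\vv T=(1+a+c)\vv S_1,\qquad\vv Y'=\vv Y-(1+b)\vv S_2=(\vv X-c\vv S_1)+\vv T+\vv W.\label{eq:T}
\end{equation}
The transmitter knows $\vv T$, and the receiver knows $\vv Y'$. The assumption on $R$ says that $d<pe^{-2R}$. Fix $\delta$ with $d<\delta<pe^{-2R}$, and let $M=\lceil e^{nR}\rceil$.

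\medskip
\textit{Codebook.} Let $\Lambda_1,\dots,\Lambda_M$ be homogeneous Poisson processes, independent of each other and of the message, the states and the noise. Choose the intensity so that each has one point on average in a ball of radius $\sqrt{np}$. A ball of radius $t\sqrt{np}$ then contains $t^n$ points of each on average.

\textit{Encoder.} To send $m$, find the point $\vv U$ of $\Lambda_m$ nearest to $\alpha\vv T$, and write
\[
\vv U-\alpha\vv T=\sqrt{np}\,L\,\vv\Theta,\qquad L\ge0,\quad\|\vv\Theta\|=1.
\]
Project $\vv\Theta$ onto the orthogonal complement of $\vv S_1$ and normalize, obtaining a unit vector $\vv\Theta'$. Send
\[
\vv X=c\vv S_1+\sqrt{np}\,\vv\Theta'.
\]
Ties and zero vectors in this construction have probability zero. Settle them by any fixed measurable rule that makes $\vv\Theta'$ a unit vector orthogonal to $\vv S_1$. Then $\|\vv X\|^2=c^2\|\vv S_1\|^2+np$ and $\langle\vv X,\vv S_1\rangle=c\|\vv S_1\|^2$. So (\ref{eq:constraint}) holds with $\sigma_X^2=P$ for every fixed codebook.

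\textit{Decoder.} Output the index $j$ for which $\Lambda_j$ comes closest to $\alpha\vv Y'$, taking the smallest index in a tie.

\medskip
\textit{The right set is close.} Fix the message $m$. Given $(\vv S_1,\vv S_2,\vv Z)$, the shifted process $\Lambda_m-\alpha\vv T$ has the law of $\Lambda_m$. Hence $\vv\Theta$ is uniform on the unit sphere and independent of $(\vv S_1,\vv S_2,\vv Z)$, so that $E\langle\vv\Theta,\vv v\rangle^2=\|\vv v\|^2/n$ for every fixed $\vv v$. This gives three limits in probability as $n\to\infty$.
\begin{enumerate}
\item $L\to1$. Indeed, $L>t$ means that a ball of radius $t\sqrt{np}$ is empty, which has probability $\exp(-t^n)$.
\item $\|\vv\Theta'-\vv\Theta\|\to0$. Indeed, if $\gamma$ is the length of the component of $\vv\Theta$ along $\vv S_1$, then $\|\vv\Theta'-\vv\Theta\|^2=2-2\sqrt{1-\gamma^2}\le2\gamma^2$, and $E\gamma^2\le1/n$.
\item $\langle\vv\Theta,\vv W\rangle/\sqrt n\to0$, since its second moment is $w/n$.
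\end{enumerate}
By (\ref{eq:T}), the interference $\vv T$ cancels in $\alpha\vv Y'-\vv U$:
\[
\frac{\alpha\vv Y'-\vv U}{\sqrt n}=\left[(\alpha-1)\sqrt p\,\vv\Theta+\alpha\frac{\vv W}{\sqrt n}\right]+\sqrt p\,\Big[\alpha(\vv\Theta'-\vv\Theta)+(1-L)\vv\Theta\Big].
\]
The second bracket tends to zero in norm by 1) and 2). The squared norm of the first tends to $(1-\alpha)^2p+\alpha^2w=d$, by 3) and the law of large numbers $\|\vv W\|^2/n\to w$. Since $d<\delta$,
\begin{equation}
\Pr\left\{\|\alpha\vv Y'-\vv U\|>\sqrt{n\delta}\right\}\to0.\label{eq:e1}
\end{equation}

\textit{The wrong sets are far.} For $j\ne m$, the process $\Lambda_j$ is independent of $\vv Y'$. It therefore has on average $(\delta/p)^{n/2}$ points within distance $\sqrt{n\delta}$ of $\alpha\vv Y'$. The probability that some wrong set has such a point is at most
\begin{equation}
(M-1)(\delta/p)^{n/2}\le\left(e^{2R}\delta/p\right)^{n/2}\to0.\label{eq:e2}
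\end{equation}

Outside the events in (\ref{eq:e1}) and (\ref{eq:e2}) the decoder outputs $m$, and neither bound depends on $m$. So the error probability, averaged over codebooks, tends to zero. For each $n$, fix a codebook that does at least as well as the average. \qed

\subsection*{Appendix B.}
\paragraph*{The proof of Lemma 2}
Put $\vv V=\vv X-(\rho\sigma_X/\sqrt{Q_1})\vv S_1$. By (\ref{eq:constraint}), $E\|\vv V\|^2=n\sigma_X^2(1-\rho^2)\le np$, and so $E\|\vv V+\vv W\|^2\le n(p+w)$. By (\ref{eq:reg}), $\vv Y$ differs from $\vv V+\vv W$ by a function of $(\vv S_1,\vv S_2)$. Hence
\[
I(J;\vv Y\mid\vv S_1,\vv S_2)\le I(J,\vv V,\vv S_1,\vv S_2;\vv V+\vv W)=h(\vv V+\vv W)-h(\vv W)\le\frac n2\log\frac{p+w}w.
\]
The last step uses $h(\vv W)=\frac n2\log(2\pi ew)$ and the maximum entropy bound $h(\vv A)\le\frac n2\log(2\pi e\,E\|\vv A\|^2/n)$. This proves (\ref{eq:upper}).

Now let $J$ be the message of a code with error probability $\varepsilon$. By G.4, $\vv W$ is independent of $(J,\vv X,\vv S_1,\vv S_2)$, and $J$ is independent of the states. Fano's inequality gives
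\[
(1-\varepsilon)\log M-\log2\le I(J;\vv Y,\vv S_1,\vv S_2)=I(J;\vv Y\mid\vv S_1,\vv S_2)\le\tfrac n2\log(1+p/w).
\]
Divide by $n$, and let $n\to\infty$ with $\varepsilon\to0$. \qed

\subsection*{Appendix C.}
\paragraph*{The proof of Remark 2}
The constraints $EX_i^2=\sigma_X^2$ and $E\{X_iS_{1i}\}=\rho\sigma_X\sqrt{Q_1}$ for all $i$ imply (\ref{eq:constraint}), so the converse stands.

For achievability, let $f(m,\vv S_1)$ be the encoder of Appendix A. Let $G$ be the group of the $2n$ cyclic shifts of coordinates with an overall sign $\pm$. The transmitter privately draws $g$ uniformly from $G$ and sends $gf(m,g^{-1}\vv S_1)$. The receiver uses $\bigcup_{g'\in G}g'\Lambda_j$ in place of $\Lambda_j$.

The triple $(g^{-1}\vv S_1,g^{-1}\vv S_2,g^{-1}\vv Z)$ has the original law and is independent of $g$. So for every fixed codebook, averaging over $g$ gives $EX_i=0$, $EX_i^2=P$ and $E\{X_iS_{1i}\}=\rho\sqrt{PQ_1}$ for each $i$. For the same reason, (\ref{eq:e1}) holds with the point $g\vv U$ of $g\Lambda_m$ in place of $\vv U$. The bound (\ref{eq:e2}) is multiplied by $2n$ and still tends to zero. \qed

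\end{document}
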